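# Down to the Disturbance Floor: A Threshold Theorem for Robust Motion Planning with Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust motion plan is one open-loop control that is safe and reaches the goal for every admissible initial state, parameter value and disturbance. Probabilistically complete planners find such a plan if one exists. They do not tell us when it exists, how long it is, or how small the goal may be. We study these questions for real-analytic control-affine systems with arbitrary analytic drift, in dimension at least two. We assume a connected free space, a convex initial set, and a two-point rank condition on the control fields. We prove that once the input bound $A$ exceeds a constant independent of the goal radius $\varepsilon$, a plan with $\mathrm{polylog}(1/\varepsilon)$ pieces succeeds for all values of the constant parameters and all disturbances of size up to $cA\varepsilon$. For bounded Lipschitz dynamics and a goal away from the start, this tolerance is optimal up to the constant $c$, even if the parameters and initial state are known. The rank condition is generic among systems with at least two inputs and a nonvanishing control field. The proof rests on a threshold theorem. If a system imitates finitely many elementary motions to one fixed accuracy on a complex neighborhood, then compositions of these imperfect motions reach any accuracy, and they amplify disturbances only by a constant factor.

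## 1 Introduction

A robot that executes an open-loop plan faces two kinds of uncertainty. *Epistemic* uncertainty, such as an unknown friction coefficient, is fixed for the whole motion. *Aleatoric* uncertainty, such as wind, can change at any instant. Wu et al. [1] proved that their planner, Robust-RRT, almost surely finds a plan that withstands both, provided that one exists with a positive margin. They single out the time correlation caused by constant parameters as a main difficulty.

Their theorem leaves open whether there is anything to find. One control must serve a continuum of different systems, so a large parameter set might force a large goal region. We seek a guarantee to the contrary, with three properties:

- *Bounded inputs:* One compact input set should suffice for every goal radius, even with an unstable drift.
- *Short plans:* The number of control pieces should grow slowly as the goal shrinks.
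- *Optimal tolerance:* The smallest attainable goal radius should be proportional to the size of the disturbance.

The classical way to cancel parameters is to move along Lie brackets of the control fields, and by itself it gives none of these properties. Greater accuracy calls for longer maneuvers, and the drift and the disturbance act throughout them. With bounded inputs, the resulting error bounds stop improving at some positive level.

**Contributions.** We show that a fixed positive level of error is good enough.

1. **A threshold theorem** (Theorem 1). In dimension at least two, suppose that finitely many elementary motions can be imitated with error $\delta_*$, analytically and on a complex neighborhood of the state and parameter sets. The threshold $\delta_*$ depends only on the dimensions and the neighborhood. Then $\mathrm{polylog}(1/\varepsilon)$ such motions bring every trajectory within $\varepsilon$ of the goal, even if each motion is further perturbed by $c\varepsilon$. Exact inverse motions are not needed.
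2. **Planning down to the disturbance floor** (Theorem 2). Consider an analytic control-affine system that satisfies a generic rank condition, with connected free space and a convex initial set. All three properties above hold as soon as the input bound exceeds a constant.
3. **Lower bounds** (Proposition 2). For bounded Lipschitz dynamics and a goal away from the start, the disturbance tolerance is optimal up to a constant. An uncertain initial state forces logarithmic duration. If the parameters may vary in time and affect the velocities at the goal nondegenerately, small goals cannot be reached at all.

The results are asymptotic, and our constants are far from practical.

**Organization.** Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes the construction, which Section 5 analyzes. Section 6 applies it to motion planning. Section 7 gives lower bounds, consequences and limitations.

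## 2 Related Work

**Sampling-based planning** has completeness guarantees for deterministic systems [2,3], for bounded uncertainty [1], and for uncertain disturbance distributions [4,5]. These guarantees presuppose a feasible plan. Our results give conditions under which this hypothesis holds in the model of [1].

**Ensemble control** steers a parameterized family of systems with one input. Arbitrary accuracy with bounded inputs is known for particular models, including two-level quantum systems [6,7] and the position of a unicycle with unknown speed scale [8]. For general nonlinear systems, the closest work is by Agrachev, Baryshnikov and Sarychev [9]. They prove approximate steering in $L^1$ for driftless ensembles whose brackets span a dense subspace. Agrachev and Sarychev [10] obtain uniform steering for ensembles of points, and Chen [11] treats structured parameter dependence. These general results are qualitative, and they use either zero drift or inputs with no fixed bound. We know of no earlier result for general nonlinear systems that gives arbitrary accuracy with drift and a fixed input bound, or that attains the optimal disturbance tolerance.

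**Recursive error correction** inspired our construction. The Solovay–Kitaev theorem [12] and its inverse-free version [13] give approximations of polylogarithmic length in finite-dimensional unitary groups. Composite pulses [14] and concatenated corrected gates [15] cancel systematic errors in quantum systems order by order. The idea of an accuracy threshold comes from fault-tolerant computation [16]. Parablenders [17] use contractions to control finite jets in a parameter, in a way that survives perturbation. Here the maps are nonlinear, and the error is an element of an infinite-dimensional function space.

We use two algebraic ideas directly. Computing products by commutators in a few registers is due to Ben-Or and Cleve [18]. Razmyslov [19] showed that multiplication by functions can be recovered from brackets of vector fields.

## 3 Problem Formulation

We study the dynamics

$$\dot x_t=f_0(x_t,\theta)+\sum_{i=1}^m u_{t,i}\,f_i(x_t,\theta)+w_t. \tag{1}$$

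The state lies in $\mathbb R^n$ with $n\ge2$, and the input lies in $\mathcal U=[-A,A]^m$. The parameter $\theta\in\Theta=[-1,1]^p$ is constant and unknown. Any box can be rescaled to this one. The disturbance $w$ is any measurable signal with $|w_t|\le\sigma$. The fields $f_i$ are known. Throughout, $|\cdot|$ is the maximum norm, except that for a multi-index it is the sum of the entries.

*Robust Planning Problem.* Given a free space $\mathcal F\subset\mathbb R^n$, an initial set $X_0$, a goal $x_G$ and a radius $\varepsilon$, find a piecewise-constant control $u:[0,T]\to\mathcal U$ such that, for all $x_0\in X_0$, all $\theta\in\Theta$ and all $w$,

$$x_t\in\mathcal F\ \text{ for }0\le t\le T,\qquad |x_T-x_G|\le\varepsilon .$$

**Complex neighborhoods.** Let $\mathbb B(r)=\{z\in\mathbb C^n:|z|\le r\}$. For $R>1$, let $E_R\subset\mathbb C^p$ be the product of $p$ closed filled ellipses with foci $\pm1$ and semi-axes summing to $R$. These sets shrink to $\Theta$ as $R\to1$. A function on a compact set is *regular* if it is holomorphic near that set and real at real arguments.

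**Brackets.** A *field* is a map $(x,\theta)\mapsto X(x,\theta)\in\mathbb R^n$, and $e^{tX}$ is its flow at fixed $\theta$. We set $[X,Y]=(D_xY)X-(D_xX)Y$. Let $B$ be an iterated bracket of $k$ analytic fields. The corresponding iterated commutator of their flows, with real or complex times $s_1,\dots,s_k$, has the standard expansion

$$x\mapsto x+s_1\cdots s_k\big(B(x,\theta)+O(\max_l|s_l|)\big). \tag{2}$$

## 4 The Cascade

This section and the next concern compositions of maps. We return to (1) in Section 6.

**Gates.** Let $e_1,\dots,e_n$ be the standard basis, and let $\mathcal G$ consist of the fields

$$y^\beta e_i\ \ (|\beta|\le2),\qquad \theta_ke_i,\qquad y .$$

Fix $1<R\le2$. For complex $|t|\le\frac12$ and $\theta\in E_R$, each flow $e^{tX}$ with $X\in\mathcal G$ maps $\mathbb B(1)$ into $\mathbb B(2)$. A *$(\delta,R)$-gate set* is a family of maps $G_X(t,y,\theta)$, $X\in\mathcal G$, that are regular on $\{|t|\le\frac12\}\times\mathbb B(1)\times E_R$ and satisfy there

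$$|G_X(t,y,\theta)-e^{tX}(y)|\le\delta .$$

**Circuits.** A *circuit* is a finite sequence of pairs $(X_k,t_k)$. The *settings* $t_k$ do not depend on $\theta$. A *run with kicks of size $\eta$* is a sequence

$$y_{k+1}=G_{X_k}(t_k,y_k,\theta)+\xi_k,\qquad|\xi_k|\le\eta .$$

A run is *legal* if every gate is applied at a point of $\mathbb B(1)$. The analysis allows complex settings and kicks. The final circuit has real settings.

**Levels.** Let $\gamma=4p+59$, and let $D_0$ be an integer that is large in terms of $n,p,R$. Define

$$D_j=D_0^{2^j},\qquad \delta_j=D_j^{-\gamma},\qquad \sigma_j=\delta_j^{12},\qquad \omega_j=e^{-\sqrt{D_j}/2},$$

$$\lambda_0=1,\quad\lambda_{j+1}=\delta_j^4\lambda_j,\qquad R_0=R,\quad R_{j+1}=R_je^{-1/\sqrt{D_j}} .$$

Thus $\delta_{j+1}=\delta_j^2$. For large $D_0$ we have $R_j\ge\sqrt R$ and $\omega_j\le\delta_j^{126}$ for all $j$. The threshold is $\delta_*=\delta_0/2$.

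The *level-$j$ coordinate* is $z=y/\lambda_j$. A *level-$j$ gate* for $X\in\mathcal G$ is a circuit of at most $\delta_j^{-6}$ original gates, whose settings are regular functions of $t$, with the following property. For $|t|\le\frac12$, $z\in\mathbb B(1)$ and $\theta\in E_{R_j}$, every run with kicks of size $\sigma_j$ is legal and ends within $\delta_j$ of $e^{tX}(z)$, measured in the level-$j$ coordinate. Kicks are always measured in the original coordinate $y$. The members of a $(\delta_*,R)$-gate set are level-0 gates.

**Matching.** Given a small quadratic field $V$, Lemma 2 builds from level-$j$ gates a circuit $M[V]$ that agrees with $z+V(z)$ to second order at the origin, up to the exponentially small error $\omega_j$. It cancels the low Chebyshev coefficients of the error exactly, including the error of the correcting gates themselves. Analyticity makes the remaining coefficients negligible.

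**Descent and ascent.** The final circuit first contracts the state down to a deep level $J$, and then passes back through the levels $J,\dots,0$. Deep levels are very sensitive to kicks, so each is followed by a contraction made at the next, less sensitive level. That contraction has a systematic error of its own. The deeper level compensates for it in advance, by aiming at a suitable target $g_j(\theta)$.

> **Algorithm 1: Cascade**
>
> **Input:** a $(\delta_*,R)$-gate set and a kick size $\eta$.
>
> 1. Let $J$ be the least index with $\omega_J\le\eta^2$. Build the gates of levels $1,\dots,J$ (Lemma 3).
> 2. Set $k_j=\lceil30\delta_j^{-1}\ln(1/\delta_j)\rceil$, $k_*=\lceil2\delta_J^{-1}\ln(1/\eta)\rceil$ and $g_0=0$.
> 3. For $j=0,\dots,J$, build $M_j=M[-\delta_jz]$ and $P_j=M[g_j]$ at level $j$. Using their maps without kicks, set $g_{j+1}=\delta_j^{-4}\,(P_j\circ M_j^{k_j})^{-1}(g_j)$.
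> 4. *Descent.* Output $\lceil2\ln(3/\delta_0)\rceil$ copies of the gate with $X=y$ and $t=-\frac12$. For $j=0,\dots,J-1$, output $k_j$ copies of $M_j$. Then output $k_*$ copies of $M_J$.
> 5. *Ascent.* For $j=J,\dots,0$, output $k_j$ copies of $M_j$, followed by $P_j$.

## 5 The Cascade Has a Constant Accuracy Threshold

In the next three lemmas we assume that level-$j$ gates exist, and "gate" means a level-$j$ gate. We write $D,\delta,\omega$ for $D_j,\delta_j,\omega_j$. Unless stated otherwise, estimates hold for $\theta\in E_{R_j}$ and for kicks of size $\sigma_j$. The constants $C$, and those in $O(\cdot)$, depend only on $n,p,R$. In particular they do not depend on $D_0$ or $j$.

Let $T_k$ be the Chebyshev polynomials, and put $S_\alpha(\theta)=R_j^{-|\alpha|}\prod_kT_{\alpha_k}(\theta_k)$. Then

$$|S_\alpha|\le1\ \text{ on }E_{R_j},\qquad |S_\alpha|\le e^{-|\alpha|/\sqrt D}\ \text{ on }E_{R_{j+1}}. \tag{3}$$

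Every function $\psi$ holomorphic near $E_{R_j}$ has an expansion

$$\psi=\sum_\alpha\psi_\alpha S_\alpha,\qquad|\psi_\alpha|\le2^p\sup_{E_{R_j}}|\psi|. \tag{4}$$

This is Bernstein's coefficient bound [21, Theorem 8.1], applied in each variable.

**Lemma 1 (Chebyshev translations).** *Let $\alpha\in\{0,\dots,D\}^p$ and $1\le i\le n$. There is a sequence of at most $CD^{54}$ gates, with settings affine in $t$, that is legal for $|t|\le\frac1{10}$ and $z\in\mathbb B(\frac12)$, and ends within $CD^{54}\delta$ of $z+tS_\alpha(\theta)e_i$.*

*Proof.* Say that a function $q(\theta)$ with $|q|\le1$ has *depth $d$* if, for every $i$, the statement holds for $q$ with $2^{54d}$ in place of $CD^{54}$. The functions $1$ and $\theta_k/R_j$ have depth $0$.

Suppose that $q=\sum_{l=1}^3c_lq_lq_l'$, where $c_l\in[-1,1]$, all $q_l,q_l'$ have depth $d$, and $|q|\le1$. We claim that $q$ has depth $d+1$, provided that $2^{54(d+1)}\delta\le\frac1{10}$.

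First consider exact maps. Fix $l$ and an index $k\ne i$. Put $a=q_l/10$, $a'=q_l'/10$ and $\tau=5c_lt$. Let $H$ add $\tau z_k^2$ to $z_i$, and let $U_a$ add $a$ to $z_k$. Divide the state by $10$, using five flows of the field $z$. Then apply, from left to right,

$$H,\ U_a,\ H^{-1},\ U_{a'},\ H,\ U_{-a},\ H^{-1},\ U_{-a'} .$$

Finally multiply the state by $10$, again using five flows. The middle sequence restores $z_k$ and adds to $z_i$ the amount

$$\tau\big[z_k^2-(z_k+a)^2+(z_k+a+a')^2-(z_k+a')^2\big]=2\tau aa' .$$

So these 18 blocks translate the state by $tc_lq_lq_l'e_i$. Doing this for $l=1,2,3$ takes 54 blocks and translates by $tqe_i$.

Each of the three rounds starts in $\mathbb B(0.7)$, and no state leaves $\mathbb B(0.8)$. During a middle sequence $|z_k|\le0.27$, and each $H^{\pm1}$ changes $z_i$ by less than $0.04$. Hence the translations $U$ are applied inside $\mathbb B(0.3)$.

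Now replace the flows by gates, and the translations $U$ by their depth-$d$ sequences. Each block has error at most $2^{54d}\delta$, and each exact block is 2-Lipschitz on $\mathbb B(1)$. The accumulated error is therefore at most $2^{54(d+1)}\delta\le\frac1{10}$, which keeps every block inside its domain. This proves the claim.

In one variable, for $k\ge2$, $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$, we have

$$S_k=S_aS_b+S_aS_b-R_j^{-2b}S_{a-b}S_0 .$$

Thus $S_k$ has depth $\lceil\log_2k\rceil$, and $S_\alpha$ has depth $d=\lceil\log_2D\rceil+p$. For this $d$ we have $2^{54d}\le CD^{54}$, so the proviso holds when $D_0$ is large. ∎

**Lemma 2 (Matching).** *Let $V$ be a polynomial field of degree at most two in $z$. Suppose that its coefficients are regular in $(t,\theta)\in\{|t|\le\frac12\}\times E_{R_j}$ and bounded by $\delta$. There is a sequence $M[V]$ of at most $1/\delta$ gates, with settings regular in $t$, that is legal on $\mathbb B(\frac14)$. For $z\in\mathbb B(\frac14)$ and $\theta\in E_{R_{j+1}}$ it satisfies the following.*

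1. *Without kicks, it maps $z$ to $z+V(z)+\varphi(z)$, where $\varphi$ is regular and $|\varphi(z)|\le\omega+|z|^3$.*
2. *Kicks of size $\eta\le\sigma_j$ change the result by at most $\eta/\sigma_j$.*

*Proof.* **Step 1: An adjustable correction.** Let $I$ be the set of triples $(\alpha,\beta,i)$ with $\alpha\in\{0,\dots,D\}^p$, $|\beta|\le2$ and $1\le i\le n$. Then $|I|\le CD^p$. Put $h=D^{-p-1}$. For a homogeneous quadratic field $Q$ we have

$$S_\alpha z_ke_i=\tfrac12[S_\alpha e_k,\,z_k^2e_i],\qquad S_\alpha Q=\tfrac12\sum_k\big[[S_\alpha e_k,\,z_k^2e_k],\,Q\big].$$

Let $(\alpha,\beta,i)\in I$, and let $b$ be a complex number with $|b|\le1$. If $\beta=0$, take the flow of $S_\alpha e_i$ for time $bh^3$. If $|\beta|=1$, take the commutator from the first identity, with times $(h,bh^2/2)$. If $|\beta|=2$, take the $n$ commutators from the second identity, with times $(h,h,bh/2)$. By (2) and (3), the resulting map on $\mathbb B(\frac13)$ is in each case

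$$z\mapsto z+h^3b\,S_\alpha z^\beta e_i+O(h^4).$$

It consists of at most $C$ flows. Implement them by Lemma 1 and by gates. This adds an error of at most $CD^{54}\delta\le h^4$, by the choice of $\gamma$.

Concatenate these sequences over $I$, with a separate coefficient $b_{\alpha\beta i}$ for each triple. Call the result $\Phi_b$. It has at most $CD^{p+54}\le1/\delta$ gates. On $\mathbb B(\frac14)$ it satisfies

$$|\Phi_b(z)-z|\le C|I|h^3\le C/D. \tag{5}$$

The same bound holds after each factor, so the sequence is legal. The total error is $O(|I|h^4+|I|^2h^6)$. Hence

$$\Phi_b(z)=z+h^3\big(\Pi_b+O(1/D)\big),\qquad \Pi_b=\sum_Ib_{\alpha\beta i}S_\alpha z^\beta e_i .$$

**Step 2: Exact cancellation.** Without kicks, write

$$\Phi_b(z)-z-V(z)=h^3(\Pi_b+\Lambda_b).$$

Since $\delta\le h^3/D$, we have $|\Lambda_b|\le C/D$. Also, $\Lambda_b$ is regular in $(b,t,z,\theta)$. Expand it in the functions $S_\alpha z^\beta e_i$, and let $L(b,t)$ be the vector of its coefficients indexed by $I$. By (4) and Cauchy's estimate, $|L(b,t)|\le C/D\le\frac14$ for $|b|\le1$.

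By Cauchy's estimate in $b$, the map $b\mapsto-L(b,t)$ is a $\frac12$-contraction of $\{|b|\le\frac12\}$. Its fixed point $b(t)$ is holomorphic in $t$ by the implicit function theorem, and real for real $t$ by uniqueness. Set $M[V]=\Phi_{b(t)}$. Then all coefficients of $\varphi=h^3(\Pi_{b(t)}+\Lambda_{b(t)})$ indexed by $I$ vanish.

**Step 3: The remainder.** By (5), $|\varphi|\le C/D$ on $\mathbb B(\frac14)\times E_{R_j}$. By (3) and (4), for $\theta\in E_{R_{j+1}}$ the quadratic Taylor polynomial of $\varphi$ is bounded by

$$C\sum_{\alpha\notin\{0,\dots,D\}^p}e^{-|\alpha|/\sqrt D}\le CD^{p/2}e^{-\sqrt D}\le\omega .$$

By the Schwarz lemma, the rest of $\varphi$ is bounded by $(C/D)|z|^3\le|z|^3$. This proves part 1.

For part 2, multiply all kicks by a complex number $s$. The result is holomorphic in $s$, and (5) holds for $|s|\le\sigma_j/\eta$. By the Schwarz lemma, the results for $s=0$ and $s=1$ differ by at most $(2C/D)\eta/\sigma_j\le\eta/\sigma_j$. ∎

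**Lemma 3 (Gates improve themselves).** *Level-$(j+1)$ gates exist.*

*Proof.* Put $\rho=\delta^4$ and $N=\delta^{-5}$. For $X\in\mathcal G$, let $V(z)=(t/N)\,\rho X(z/\rho,\theta)$. Its coefficients are bounded by $1/(N\rho)=\delta$.

The level-$(j+1)$ coordinate is $z'=z/\rho$. Consider $z'\in\mathbb B(3)$, $\theta\in E_{R_{j+1}}$, and kicks of size $\sigma_{j+1}=\rho^3\sigma_j$. By Lemma 2, $M[V]$ maps $z'$ to $z'+(t/N)X(z',\theta)$, with error at most

$$(\omega+27\rho^3+\rho^3)/\rho\le29\rho^2 .$$

Repeating $M[V]$ a total of $N$ times is thus a perturbed Euler scheme for $e^{tX}$. Exact trajectories from $\mathbb B(1)$ stay in $\mathbb B(2)$. By the discrete Grönwall inequality, the scheme stays in $\mathbb B(3)$ and has error at most $C(1/N+N\rho^2)\le C\delta^3\le\delta_{j+1}$. It uses at most $\delta^{-5}\delta^{-1}\delta^{-6}=\delta_{j+1}^{-6}$ original gates. ∎

**Theorem 1 (Threshold theorem).** *Let $n\ge2$, $p\ge1$, $1<R\le2$ and $\kappa=36(4p+59)$. There are $\delta_*,c,C>0$, depending only on $n,p,R$, with the following property. For every $(\delta_*,R)$-gate set and every $\varepsilon\in(0,\frac12)$, there is a circuit with real settings and at most $C\ln^\kappa(1/\varepsilon)$ gates, such that every run with $y_0\in\mathbb B(1)$, $\theta\in\Theta$ and kicks of size $c\varepsilon$ is legal and ends in $\mathbb B(\varepsilon)$.*

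*Proof.* Fix a sufficiently large $D_0$. From here on, constants may depend on it. We apply Algorithm 1 with $\eta=c\varepsilon$. By the minimality of $J$,

$$D_J\le\max\{D_0,\ (4\ln(1/\eta))^4\}. \tag{6}$$

We can therefore choose $c\le\delta_0^{14}$ so small that $\eta\le\delta_J^{30}$ for every $\varepsilon$. When discussing level $j$, we use its coordinate and again write $\delta,\omega$ for $\delta_j,\omega_j$.

**Step 1: Single steps.** The error $\varphi$ in Lemma 2 satisfies $|\varphi(0)|\le\omega$. By Cauchy's estimate, its Lipschitz constant on $\mathbb B(5\delta)$ is at most $(\omega+1000\delta^3)/(5\delta)\le\delta/2$. On that ball, without kicks, $M_j$ is therefore $(1-\delta/2)$-Lipschitz and $P_j$ is 2-Lipschitz. Kicks add at most $\eta\delta^{-12}$ to either map. Also, $(1-\delta/2)^{k_j}\le\delta^{15}$.

**Step 2: The targets are well defined.** We show by induction that $g_j$ is regular on $E_{R_j}$ with $|g_j|\le\delta_j$, so that Lemma 2 provides $P_j$. This holds for $g_0=0$.

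Let $\theta\in E_{R_{j+1}}$. The equation $P_j(z)=g_j$ reads $z=-\varphi(z)$. By the contraction principle it has a unique solution in $\mathbb B(5\delta)$, of norm at most $2\omega$. For $|z'|\le\delta$, the equation $M_j(z)=z'$ reads $z=z'+\delta z-\varphi(z)$, where $\varphi$ is now the error of $M_j$. It too has a unique solution in $\mathbb B(5\delta)$, and $|z|\le e^{2\delta}(|z'|+\omega)$.

Thus the preimage of $g_j$ under $P_j$, and its $k_j$ successive preimages under $M_j$, all have norm at most

$$e^{2\delta k_j}(k_j+2)\,\omega\le\delta^{-63}\omega\le\sqrt\omega\le\delta^{63}.$$

They are regular in $\theta$ by the implicit function theorem. Hence $g_{j+1}$ is regular, and $|g_{j+1}|\le\delta^{59}\le\delta_{j+1}$.

These preimages form a *reference run* of the ascent, without kicks. It starts within $\sqrt{\omega_J}\le\eta$ of the origin in the level-$J$ coordinate. At level $j$, its states between the blocks $M_j$ and $P_j$ lie in $\mathbb B(\delta_j)$. It ends exactly at $g_0=0$, for every $\theta\in\Theta$.

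**Step 3: Descent.** Each of the initial gates maps $y$ to a point of norm at most $e^{-1/2}|y|+\delta_0$. Together they take $\mathbb B(1)$ legally into $\mathbb B(3\delta_0)$.

By Step 1, $M_j$ preserves $\mathbb B(5\delta)$ even with kicks. After $k$ repetitions, the state has norm at most

$$5\delta(1-\delta/2)^k+2\omega\delta^{-1}+2\eta\delta^{-13}.$$

For $k=k_j$ this is at most $\delta^6$, which equals $\delta_{j+1}$ in the next coordinate. So the descent reaches level $J$. There we have $k=k_*$, and the bound is at most $4\eta\delta_J^{-13}$. The actual run therefore begins the ascent within $\eta\delta_J^{-28}$ of the reference run.

**Step 4: Ascent.** Suppose that the two runs enter level $j$ at distance at most $\eta\delta^{-28}$. During the repetitions of $M_j$, their distance is at most $\eta\delta^{-28}+2\eta\delta^{-13}\le\delta$, so Step 1 applies throughout. After $k_j$ repetitions the distance is at most $3\eta\delta^{-13}$. After $P_j$ it is at most $7\eta\delta^{-13}\le\eta\delta_j^{-14}$.

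For $j\ge1$ this bound equals $\eta\delta_{j-1}^{-28}$, and passing to the level-$(j-1)$ coordinate only decreases distances. By induction, the run is legal and ends within $\eta\delta_0^{-14}\le\varepsilon$ of the origin.

**Step 5: Length.** Each $M_j$ and $P_j$ has at most $\delta_j^{-7}$ original gates. Since $\ln(1/\eta)\le\sqrt{D_J}$, the circuit contains at most $C\delta_J^{-2}$ of these blocks. By (6), its length is at most $C\delta_J^{-9}\le C\ln^{36\gamma}(1/\varepsilon)$. ∎

## 6 Robust Plans Reach the Disturbance Floor

We now give conditions under which (1) has a gate set below the threshold.

**Assumption 1 (Analytic dynamics and connected free space).** *The free space $\mathcal F$ is open and connected, $X_0\subset\mathcal F$ is nonempty, compact and convex, and $x_G\in\mathcal F$. The fields $f_0,\dots,f_m$ are real-analytic on an open set containing $\mathcal F\times\Theta$.*

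Let $\mathfrak L$ be the real Lie algebra generated by $f_1,\dots,f_m$. The *3-jet* of a field at a point is its Taylor polynomial of degree three in $(x,\theta)$.

**Assumption 2 (Two-point rank condition).** *For any two distinct points of $\mathcal F\times\Theta$, every pair of 3-jets at these points is attained by an element of $\mathfrak L$.*

This strengthens Chow's condition, which concerns values at one point. For each pair of points it is still a rank condition in a finite-dimensional space. It does not involve the drift, and two inputs suffice in any dimension.

**Proposition 1 (The rank condition is generic).** *Suppose that Assumption 1 holds, $m\ge2$, and $f_1$ has no zero on $\mathcal F\times\Theta$. There is a degree $d=d(n,p)$ such that, for Lebesgue-almost every polynomial field $q(x,\theta)$ of degree at most $d$, Assumption 2 holds when $f_2$ is replaced by $f_2+q$.*

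The proof is in Appendix B. The rank condition is used only through the next lemma, which is proved in Appendix A.

**Lemma 4 (Approximation on a complex neighborhood).** *Under Assumptions 1 and 2, let $K\subset\mathcal F\times\Theta$ be compact and let $Y$ be a polynomial field. Then $Y$ is a uniform limit of elements of $\mathfrak L$ on some complex neighborhood of $K$.*

**Lemma 5 (Driftless imitation of flows).** *Let $Y$ be a uniform limit of elements of $\mathfrak L$ on an open set $\Omega\subset\mathbb C^{n+p}$ where the $f_i$ are holomorphic. Let $(t,x,\theta)$ range over a compact set for which the curves $(e^{stY}(x),\theta)$, $0\le s\le1$, lie in $\Omega$. For every $\delta>0$ there is a control made of pieces of unit duration, with inputs that are real affine functions of $t$ bounded by $1$, such that the trajectory of $\dot x=\sum_iu_if_i$ stays within $\delta$ of the curve and ends within $\delta$ of $e^{tY}(x)$.*

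*Proof.* By Grönwall's inequality we may assume that $Y\in\mathfrak L$. Write $Y=\sum_lc_lB_l$, where $B_l$ is a bracket of length $k_l$. Take the commutator for $B_l$ with all times equal to $N^{-1/k_l}$, and multiply one of these times by $c_lt$. By (2), concatenating over $l$ gives the map $x\mapsto x+(t/N)Y+o(1/N)$, with excursions of size $o(1)$. Repeating it $N$ times gives uniform convergence to $e^{tY}$ as $N\to\infty$. The flow of $f_i$ for time $\tau$ is produced by holding the $i$th input at $\tau$ for unit time, and $|\tau|\le1$ when $N$ is large. ∎

**Theorem 2 (Planning down to the disturbance floor).** *Under Assumptions 1 and 2, there are $A_0,c,C>0$ and a compact set $K\subset\mathcal F$ with the following property. For every $A\ge A_0$ and every $\varepsilon\in(0,\frac12)$, some plan with at most $C\ln^\kappa(1/\varepsilon)$ pieces, each of duration $1/A$, solves the robust planning problem for all $\sigma\le cA\varepsilon$. All of its trajectories stay in $K$. Here $\kappa=36(4p+59)$.*

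*Proof.* After time is rescaled by $A$, the inputs are bounded by $1$, the drift is $f_0/A$, and the disturbance is bounded by $\sigma/A$.

**Step 1: Gates without drift.** Apply Lemma 4 on $\{x_G\}\times\Theta$ to the finitely many fields $X(x-x_G,\theta)$ with $X\in\mathcal G$. Let $\Omega$ be a common complex neighborhood, small enough that $f_0,\dots,f_m$ are holomorphic on it. Choose $r>0$ and $R\in(1,2]$ so that $(x_G+\mathbb B(3r))\times E_R\subset\Omega$ and the real points of $x_G+\mathbb B(3r)$ lie in $\mathcal F$.

Put $y=(x-x_G)/r$. Each $X\in\mathcal G$ is homogeneous in the state, so this scaling only multiplies it by a constant. With $R$ fixed, take $\delta_*$ from Theorem 1. Lemma 5 gives controls whose driftless flow maps form a $(\delta_*/2,R)$-gate set in the coordinate $y$. Their trajectories stay in $\mathbb B(\frac52)$.

**Step 2: Approach without drift.** Choose $\hat x\in X_0$ and a polygonal path in $\mathcal F$ from $\hat x$ to $x_G$. The flow of $\hat x-x$ shrinks $X_0$, inside itself, to an arbitrarily small set. Flows of constant fields then carry this set along the path. By Lemmas 4 and 5, a fixed control steers $X_0$ into $\{|y|\le\frac12\}$ for all $\theta\in\Theta$, within a compact subset of $\mathcal F$.

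**Step 3: Drift and disturbance.** The controls in Steps 1 and 2 do not depend on $\varepsilon$ or $A$. By continuous dependence on the vector field, there is an $A_0\ge1$ such that the following hold whenever $A\ge A_0$ and $\sigma/A\le1/A_0$:

- With the drift $f_0/A$ and no disturbance, the controls of Step 1 form a $(\delta_*,R)$-gate set.
- With drift and disturbance, their real trajectories from $\mathbb B(1)$ stay in $\mathbb B(3)$. The disturbance moves each endpoint by at most $C\sigma/A$.
- With drift and disturbance, the approach stays in a fixed compact subset of $\mathcal F$ and ends in $\{|y|\le1\}$.

The plan is the approach, followed by the circuit of Theorem 1 for this gate set. Gate by gate, a disturbed trajectory is a run with kicks of size $C\sigma/A$. If $\sigma\le cA\varepsilon$ with $c$ small, Theorem 1 shows that the run is legal and ends with $|y|\le\varepsilon$. We may assume $r\le1$, so $|x_T-x_G|\le\varepsilon$. ∎

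## 7 Insights and Practical Considerations

**The disturbance sets the attainable precision, and time correlation is what allows it to be attained.** The following bounds are proved in Appendix C.

**Proposition 2 (Lower bounds).** *Suppose that the $f_i$ are continuous, bounded and uniformly Lipschitz in $x$ on $\mathcal F\times\Theta$, that $A\ge1$, and that $0<\varepsilon\le\frac12\operatorname{dist}(x_G,X_0)$. The following hold with positive constants independent of $A$, $\sigma$ and $\varepsilon$.*

1. *If a robust plan exists, then $\sigma\le CA\varepsilon$. This holds even if $X_0$ and $\Theta$ are replaced by single points.*
2. *If $X_0$ has more than one point, every robust plan satisfies $AT\ge c\ln(1/\varepsilon)-C$.*
3. *Suppose that no nontrivial linear combination of the functions $f_i(x_G,\cdot)$ is constant on $\Theta$, where $f_0$ is omitted if $f_0\equiv0$. If $\theta$ may be any piecewise-constant signal, then no robust plan exists for $\varepsilon<\varepsilon_0$, even when $\sigma=0$.*

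Under the hypotheses of Theorem 2 and Proposition 2, the smallest attainable goal radius is of order $\sigma/A$ when this ratio is small. Constant parameters and the initial set affect only the constant factor. Part 3 shows what a reachability method can lose by treating $\theta$ as a disturbance: it cannot certify any goal below a fixed size.

**Sampling has something to find.** Suppose $\sigma\le cA\varepsilon/2$, and take the plan of Theorem 2 for radius $\varepsilon/2$. It has a fixed clearance from the obstacles and a margin $\varepsilon/2$ inside the goal. So the existence hypothesis of [1, Assumption 2] holds. Because the plan is short, quasi-polynomially many blind samples contain a solution with high probability.

**Corollary 1.** *In the setting of Theorem 2, let $\sigma\le cA\varepsilon/2$ and $N=\lceil C\ln^\kappa(2/\varepsilon)\rceil$. Draw $N$ inputs from $\mathcal U$ and $N$ durations from $[0,1/A]$, independently and uniformly. The resulting plan solves the robust planning problem with probability at least $\exp(-C'\ln^{2\kappa}(1/\varepsilon))$.*

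*Proof.* Rescale time as before, and pad the plan above with pieces of duration zero. Change each input and duration by at most $\eta$, and match the disturbances piece by piece. By Grönwall's inequality near $K$, trajectories move by at most $\eta e^{C_1N}$. So $\eta=c_1\varepsilon e^{-C_1N}$ preserves feasibility. A sample lies this close with probability at least $(\eta/2)^{(m+1)N}$. ∎

**Arbitrary precision survives changes to the model.** Theorem 1 asks only for finitely many inequalities, and it does not use the control-affine form. If they hold strictly, they persist under every change of the dynamics that is holomorphic and small enough on the relevant complex domain. The circuit must be rebuilt for the new model. Model errors that are not known count as disturbances.

**Limitations.** We have not optimized $\kappa$, $\delta_*$ or $A_0$, and we do not bound the time needed to compute the plan. Assumption 2 excludes the ideal unicycle and the quadrotor of [1]. Some such exclusion is necessary: if the dynamics are invariant under a translation, two initial states that differ by it never approach each other. Assumption 2 also excludes systems that need the drift to generate brackets.

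## 8 Conclusion

For analytic systems, elementary motions of one fixed accuracy on a complex neighborhood can be composed to reach any accuracy. Under a generic rank condition, with connected free space, a convex initial set and a large enough fixed input bound, this gives robust plans of polylogarithmic length. Their precision is limited only by the disturbance.

The optimal exponent is open. With an uncertain initial state it lies between $1$ and $\kappa$. It would also be useful to construct gate sets for second-order mechanical systems, and to determine what remains true under finite smoothness or hybrid dynamics.

## Appendix A. Proof of Lemma 4: Approximation on a Complex Neighborhood

We need the following form of Razmyslov's result [19]. We include a proof, which uses his technique of alternating polynomials.

**Lemma 6.** *There are a multilinear noncommutative real polynomial $W$ and a nonzero multilinear form $\chi$ on 2-jets such that, for all smooth vector fields $v_1,\dots,v_l,X$ on an open subset of $\mathbb R^n$,*

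$$W(\operatorname{ad}v_1,\dots,\operatorname{ad}v_l)\,X=\chi(j^2v_1,\dots,j^2v_l)\,X .$$

*Proof.* Put $N=n^2+2n$. Call a multilinear polynomial *saturated* if its variables split into sets of size $N$ and it is alternating in each set.

**Step 1: Saturated polynomials act without differentiating $X$.** For such a polynomial, expand the left side in the monomials $\partial^{\beta_1}v_1^{i_1}\cdots\partial^{\beta_l}v_l^{i_l}\,\partial^\beta X^i$. Each bracket contributes one derivative, so $|\beta|+\sum_k|\beta_k|=l$.

By alternation, the pairs $(\beta_k,i_k)$ within a set must be distinct. There are only $n$ pairs of order zero and $n^2$ of order one. So each set uses at least $n^2+2n=N$ derivatives, with equality only if no order exceeds two. Hence $\beta=0$, and the left side equals $\Gamma(j^2v_1,\dots,j^2v_l)X$ for a matrix-valued multilinear form $\Gamma$.

**Step 2: Some saturated polynomial has $\Gamma\ne0$.** The fields $e_i$, $x_ke_i$ and $x_kx$ span a copy of $\mathfrak{sl}_{n+1}(\mathbb R)$. By complexification, it suffices to find a saturated polynomial that does not vanish in the adjoint representation of $\mathfrak g=\mathfrak{su}(n+1)$. This algebra has dimension $N$. Let $B$ be its Killing form, and let $b_1,\dots,b_N$ be orthonormal for $-B$.

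The matrices $\operatorname{ad}b_i$ are skew-symmetric and linearly independent. By Burnside's theorem, their products span $\operatorname{End}\mathfrak g$. For suitable rank-one matrices $u_k$, the expression

$$\sum_\pi\operatorname{sgn}(\pi)\,u_0(\operatorname{ad}b_{\pi(1)})u_1\cdots(\operatorname{ad}b_{\pi(N)})u_N$$

is a nonzero determinant times a rank-one matrix. Expand each $u_k$ in products of the $\operatorname{ad}b_i$. We obtain a multilinear polynomial $F(x_1,\dots,x_N;y_1,\dots,y_s)$, alternating in $x$, such that some value $F_\iota=F(b_1,\dots,b_N;b_{\iota_1},\dots,b_{\iota_s})$ is nonzero.

Let $F^*$ be $F$ with every monomial reversed, and consider $F(x;y)F^*(x';y')$. Evaluate $x$ and $x'$ on the basis, and sum over $y_k=y_k'=b_{\iota_k}$. The result is $\pm\sum_\iota F_\iota F_\iota^{\mathsf T}\ne0$.

It remains to express each of these sums by alternation. Let $G$ be multilinear and alternating in $x_1,\dots,x_N$. The polynomial $\sum_iG(\dots,[a,[a',x_i]],\dots)$ is again alternating in $x$, and on $\mathfrak g$ it equals $B(a,a')G$. Given two further variables $a_1,a_1'$ of $G$, use this rule to multiply $G$ by $B(a_2,a_2')\cdots B(a_N,a_N')$. Then antisymmetrize in the $a_k$ and, separately, in the $a_k'$. Evaluating both new sets on the basis gives

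$$\pm(N-1)!\sum_iG\big|_{a_1=a_1'=b_i}.$$

Applying this to every pair $(y_k,y_k')$ yields the required saturated polynomial.

**Step 3: Making $\Gamma$ scalar.** Linear changes of coordinates show that the span of the values of $\Gamma$ is invariant under conjugation. If all values are scalar, we are done. Otherwise the span contains all traceless matrices, so products of values span $\mathbb R^{n\times n}$. By [20], some multilinear polynomial takes only scalar values on $\mathbb R^{n\times n}$ and is not identically zero there. Substitute into it suitable products of copies of our polynomial, in distinct variables. ∎

*Proof of Lemma 4.* Let $\mathcal A$ be the algebra of analytic functions $g(x,\theta)$ with $g\mathfrak L\subset\mathfrak L$. It contains the constants. By Lemma 6, applied at each $\theta$, it also contains every function $g=\chi(j^2v_1,\dots,j^2v_l)$ with $v_k\in\mathfrak L$, where the jets are taken in $x$.

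These functions separate points. Indeed, by Assumption 2 we can make $g$ nonzero at one point while the jet of $v_1$ vanishes at another.

They also detect every nonzero tangent vector $\zeta=(\zeta_x,\zeta_\theta)$. The derivative $\partial_\zeta g$ at a point depends only on the 3-jets of the $v_k$ there. By Assumption 2, it suffices to find arbitrary smooth fields for which it is nonzero. Start with compactly supported fields, independent of $\theta$, for which $g$ is nonzero at the point. If $\zeta_\theta\ne0$, multiply $v_1$ by an affine function of $\theta$ that vanishes at the point and has nonzero derivative along $\zeta_\theta$. If $\zeta_\theta=0$, then $\partial_\zeta g$ is nonzero somewhere because $g$ has compact support in $x$, and we translate the fields.

By compactness, finitely many elements of $\mathcal A$ form an analytic embedding $\Psi$ of a neighborhood of $K$ into some $\mathbb R^s$. Finitely many $v_k\in\mathfrak L$ span $\mathbb R^n$ at each point of $K$. Using the pseudoinverse, write $Y=\sum_kc_kv_k$ with $c_k$ analytic near $K$. By normal projection onto the image of $\Psi$, each $c_k\circ\Psi^{-1}$ extends analytically to a neighborhood of $\Psi(K)$ in $\mathbb R^s$. It therefore extends holomorphically to a neighborhood in $\mathbb C^s$.

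A compact subset of $\mathbb R^s$ is polynomially convex, so it has arbitrarily small polynomially convex compact neighborhoods. The Oka–Weil theorem [22, Section 2.7] states that a function holomorphic near such a set is a uniform limit of polynomials on it. We take the neighborhood symmetric under conjugation, so the polynomials $q_k$ may be taken real. The fields $\sum_k(q_k\circ\Psi)v_k$ lie in $\mathfrak L$ and converge to $Y$ on a complex neighborhood of $K$. ∎

## Appendix B. Proof of Proposition 1: The Rank Condition Is Generic

The argument adapts the transversality proof for finite ensembles in [10].

Let $r$ be the dimension of the space of 3-jets of fields. Put $s=2r+2(n+p)$ and $d=8s$. For distinct points $\zeta,\zeta'$ where $f_1\ne0$, form the $2r\times s$ matrix whose columns are the pairs of 3-jets of

$$(\operatorname{ad}f_1)^{4k}(f_2+q),\qquad k=0,\dots,s-1 .$$

This matrix depends affinely on $q$, and we claim that the dependence is surjective. Near each of the two points, choose $\theta$-dependent state coordinates in which $f_1=e_1$. The entries become the derivatives $\partial_1^{4k}\partial^\beta(f_2+q)$ with $|\beta|\le3$. These are distinct derivatives of order less than $4s$. Polynomials of degree $8s$ interpolate arbitrary jets of that order at two points, which proves the claim.

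The matrices of rank less than $2r$ form finitely many submanifolds of codimension at least $s-2r+1>2(n+p)$. Hence the triples $(q,\zeta,\zeta')$ with deficient rank form finitely many submanifolds, each of dimension less than that of the space of $q$. Their projection to that space has measure zero. ∎

## Appendix C. Proof of Proposition 2: Lower Bounds

Without disturbance, the right side of (1) has norm and Lipschitz constant at most $CA$. In particular, every robust plan has $T\ge c/A$.

**Part 1.** Compare $w=0$ with the disturbance that equals $\sigma e_1$ during the last $\tau=c'/A$ units of time and vanishes before. During that interval, the difference $\Delta$ of the two trajectories satisfies $|\dot\Delta-\sigma e_1|\le CA|\Delta|$. For small $c'$, Grönwall's inequality gives $|\Delta_T|\ge\sigma\tau/2$. Both trajectories end in the goal, so $\sigma\tau/2\le2\varepsilon$.

**Part 2.** Take two distinct initial states, the same $\theta$, and $w=0$. Their distance shrinks by a factor of at most $e^{CAT}$, and it must end at most $2\varepsilon$.

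**Part 3.** Reparameterize time so that the dynamics read $\dot x=\sum_iv_if_i(x,\theta)$, with $v$ piecewise constant and $|v|=1$. The new duration is at least a constant $\ell_0>0$.

Let $o_k(v)$ be the maximum minus the minimum, over $\theta\in\Theta$, of the $k$th coordinate of $\sum_iv_if_i(x_G,\theta)$. By the hypothesis and compactness, $\sum_ko_k(v)\ge c_0>0$. So on the final interval of length $\ell\le\ell_0$, some $k$ satisfies $\int o_k(v_t)\,dt\ge c_0\ell/n$.

Take two parameter signals that agree before this interval. During it, let one maximize and the other minimize that coordinate. Both signals are piecewise constant. If the plan is robust, both trajectories stay within $\varepsilon+C\ell$ of $x_G$ during the interval. Therefore

$$2\varepsilon\ge c_0\ell/n-C\ell(\varepsilon+\ell).$$

Fix $\ell\le\ell_0$ with $2C\ell\le c_0/(2n)$. Then either $\varepsilon>\ell$ or $\varepsilon\ge c_0\ell/(4n)$. ∎
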